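\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\pp}{\bar p}
\newcommand{\Rseg}{R(\hat\Theta^{(\mathrm{seg})})}
\newcommand{\Ravg}{R(\hat\Theta^{(\mathrm{avg})})}

\title{Worst-Case Efficiency of Segment-Based ETA Prediction\\ on Grid Networks}
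\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to predict the estimated time of arrival (ETA) on a route is to average past travel times on each road segment and add the averages. Yan, Johndrow, Woodard and Sun proved that, in a Gaussian model on a $p\times p$ grid, this is optimal up to a logarithmic factor if the covariance matrix of segment travel times and its inverse both have bounded absolute row sums. Their experiments suggested that the condition on the inverse matters much less. We determine how far that condition can be relaxed, keeping their other covariance assumptions and their one-turn routes with uniform endpoints. If the inverse has absolute row sums at most $\kappa$, the worst-case ratio of the risk of segment averaging to the optimal risk is of order $\min\{\sqrt\kappa,p\}$. With no bound on the inverse, it is of order $\sqrt p$ under finite-range dependence, $p/\log^2p$ under non-negative correlations, and constant under both. The upper bounds hold from $p$ trips onward. The lower bounds need order $p^2\log p$ trips for the first result and $p^3\log p$ for the others. They apply to every segment-based, super-segment and route-based estimator in that paper, however it is tuned.
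\end{abstract}

\section{Introduction}\label{sec:intro}

Navigation, ride-hailing and delivery services must quote an estimated time of arrival (ETA) for a route, and they learn it from recorded trips. Many methods rest on averages. Segment-based methods start from average traversal times of road segments, or of short chains of segments called super-segments \citep{derrow}. Nearest-neighbor route-based methods average the durations of similar trips \citep{wang}. Averages are cheap and require no knowledge of how travel times on different segments are correlated, whereas the optimal predictor uses the whole covariance matrix. It is therefore useful to know how much accuracy averaging can lose.

\citet{yan} put this comparison on a theoretical footing. Their main result (Theorem 4) is that, on a $p\times p$ grid, simple segment-based estimators are within a factor $\mathcal O(\log p)$ of the optimal risk. It assumes that the covariance matrix and its inverse, the precision matrix, have bounded absolute row sums. The first condition expresses the spatial decay of correlations. The second does not follow from decay. It fails, for instance, when two adjacent segments are almost perfectly correlated. In their Appendix D the authors run experiments that violate these conditions, and suggest that control of the precision matrix is probably much less important than control of the covariance matrix.

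General results do not settle this question. The precision bound $\kappa$ enters the proof of \citet{yan} linearly. The Kantorovich bound on the inefficiency of least squares is also linear in the condition number, and is sharp over all designs (\citealp{watson}; see also \citealp{bloomfield}). Mechanisms that make sample means inefficient are known as well. One is a spectral density that vanishes at the origin \citep{adenstedt}. Another is the presence of a correlated variable that is observed more often \citep{anderson}, which underlies approximate control variates and multilevel unbiased estimators \citep{gorodetsky,schaden}. Our constructions use this second idea. What has to be determined is how much it can achieve on a road network, where variables are observed together only along routes, and where a rarely observed segment is also rarely asked about.

\vspace{1mm}
\noindent\textbf{Framework.} We use the Gaussian model of \citet{yan} and their grid with one-turn routes. Origins and destinations are uniform, as in the experiments of their Appendix D. We retain their assumptions that the covariance matrix has bounded absolute row sums and that the variance of each route is bounded below. Only the precision condition is changed. Our upper bounds concern simple segment-based estimators whose shrinkage is at most inversely proportional to the sample size. Our lower bounds concern all \emph{averaging estimators}: affine estimators in which the traversals of any one segment receive weights of the same sign.

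\vspace{1mm}
\noindent\textbf{Analysis and Results.} We find the worst-case ratio to the optimal risk up to constant factors. In the table below, $N$ is the number of historical trips. Every upper bound holds for all $N\ge p$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Replacement for the precision condition & Worst-case ratio & Lower bound holds for\\
\midrule
Precision row sums at most $\kappa$ & $\min\{\sqrt\kappa,p\}$ & $N\ge Cp^2\log p$\\
None & $p$ & $N\ge Cp^2\log p$\\
Non-negative correlations & $p/\log^2p$ & $N\ge Cp^3\log p$\\
Fixed range of dependence (at least $4$) & $\sqrt p$ & $N\ge Cp^3\log p$\\
Non-negative correlations and fixed range & $1$ & all $N$\\
\bottomrule
\end{tabular}
\end{center}
The first row improves the linear dependence on $\kappa$ to a square root and shows that no further improvement is possible. The third and fourth rows show that neither non-negativity nor spatial decay, even in its strongest form, can replace the precision condition. The last row shows that the two together can. In the bad cases, tuning the weights, forming super-segments or choosing route neighborhoods does not remove the loss.

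Section~\ref{sec:finite} presents the model and two finite-sample bounds that hold on any network. Section~\ref{sec:asymptotic} states the results for the grid and gives the constructions. Section~\ref{sec:dis} concludes. Proofs and supporting results are in the appendix.

\section{Model and Finite Sample Analysis}\label{sec:finite}

Let $\mathcal S$ be the set of directed road segments. We identify a route $y$ with its set of segments, and write $e_y\in\{0,1\}^{\mathcal S}$ for its indicator vector and $e_s$ for a coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_\infty$ the largest absolute row sum of a matrix. For symmetric matrices, $\|\cdot\|\le\|\cdot\|_\infty$.

\subsection{Generative Process}

As in \citet{yan}, the effects of observed covariates are taken to be known and have been subtracted from the travel times.

\begin{assumption}\label{as:model}
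The historical routes $Y_1,\dots,Y_N$ and the predicting route $Y$ are identically distributed. We observe these routes and the travel times
\[
T_{n,s}=\theta_s+\varepsilon_{n,s},\qquad s\in Y_n,\quad n=1,\dots,N.
\]
Here $\theta_s\sim\mathcal N(\mu,\tau^2)$ with $\tau>0$, and $\varepsilon_n\sim\mathcal N(0,\Sigma)$ with $\Sigma=[\sigma_{s,t}]_{s,t\in\mathcal S}$ positive definite. All the routes, the scalars $\theta_s$ and the vectors $\varepsilon_n$ are independent.
\end{assumption}

The target is $\Theta_Y=e_Y^\top\theta$, and the integrated risk of an estimator is $R(\hat\Theta)=\E[(\hat\Theta_Y-\Theta_Y)^2]$. We write $R^\ast$ for the smallest risk of any estimator, which is attained by the posterior mean. Put $q_s=\Prob[s\in Y]$, and let $N_s$ be the number of historical trips that traverse $s$.

\subsection{Travel Time Estimators}

\begin{definition}[\textsc{Simple Segment-Based Estimator}]\label{def:seg}
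Fix $\lambda\ge1$. A simple segment-based estimator is
\[
\hat\Theta^{(\mathrm{seg})}_y=\sum_{s\in y}\Big((1-\phi_s(N_s))\mu+\frac{\phi_s(N_s)}{N_s}\sum_{n:s\in Y_n}T_{n,s}\Big),
\]
where $0/0=0$, $\phi_s(0)=0$, $0\le\phi_s\le1$, and $1-\phi_s(k)\le\lambda/(k+1)$ for all $k\ge0$.
\end{definition}

This includes the sample mean, the weights $k/(k+\lambda)$, and the rule that falls back on $\mu$ below a fixed sample size.

\begin{definition}[\textsc{Averaging Estimator}]\label{def:avg}
An averaging estimator is
\[
\hat\Theta^{(\mathrm{avg})}_y=a_0+\sum_{n=1}^N\sum_{s\in Y_n}a_{n,s}T_{n,s},
\]
where, for each $s$, the coefficients $a_{n,s}$ are either all non-negative or all non-positive. The coefficients, including $a_0$, may depend in any way on $y$, the historical routes and the model parameters $(\mu,\tau,\Sigma)$.
\end{definition}

In the segment-based, generalized segment-based and route-based estimators of \citet[Definitions 1--3]{yan}, all traversals of a segment that are used receive the same coefficient. These are therefore averaging estimators for every choice of shrinkage weights, super-segments and neighborhoods.

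Our first bound says that an averaging estimator cannot remove a source of noise that is concentrated on a few segments, except by averaging over the trips that visit them.

\begin{proposition}[\textsc{Lower Bound for Averaging}]\label{prop:avg}
Under Assumption~\ref{as:model}, suppose that $\Sigma\succeq FF^\top$ for a non-zero matrix $F$ with columns $f_k$. Let $\omega$ be the spectral norm of the matrix of absolute values of the entries of $F$. Given sets $I_k\subset\mathcal S$, put
\[
\gamma_k(y)=\Big(\sum_{s\in y\cap I_k}f_k(s)-\sum_{s\in y\setminus I_k}|f_k(s)|\Big)_+ .
\]
Then every averaging estimator satisfies
\[
\Ravg\ge\sum_k\frac{\E[\gamma_k(Y)^2]}{N\,\Prob[Y\cap I_k\ne\emptyset]+\omega^2/\tau^2}.
\]
\end{proposition}

A general estimator can split its target into linear combinations and estimate each from a different set of trips. For $z\in\mathbb R^{\mathcal S}$, let $q(z)=\Prob[\supp z\subset Y]$, and call $z^\top\varepsilon$, with $\varepsilon\sim\mathcal N(0,\Sigma)$, the \emph{error} of $z$. Non-negative weights $w_i$ are \emph{admissible} for vectors $z_i$ if
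\[
\var\Big(\sum_{i:\,\supp z_i\subset y'}t_i\,z_i^\top\varepsilon\Big)\le\sum_{i:\,\supp z_i\subset y'}w_it_i^2
\]
for all real $t_i$ and every route $y'$ of positive probability.

\begin{proposition}[\textsc{Upper Bound for the Optimal Estimator}]\label{prop:opt}
Under Assumption~\ref{as:model}, suppose that $e_y=z_1+\dots+z_K$, with admissible weights $w_i$ and $q(z_i)\ge q_0>0$. Then the posterior mean of $\Theta_y$ has mean squared error at most
\[
\frac2N\sum_{i=1}^K\frac{w_i}{q(z_i)}+K|y|\tau^2e^{-Nq_0}.
\]
\end{proposition}

We call $\sum_iw_i/q(z_i)$ the \emph{cost} of the decomposition.

\section{Asymptotic Analysis}\label{sec:asymptotic}

We now let the network grow. The following is the covariance part of Assumption 4 of \citet{yan}, with the precision condition deleted and the unit of time normalized.

\begin{assumption}\label{as:cov}
For a fixed constant $A$, we have $\|\Sigma\|_\infty\le A$. Moreover, $\sum_{s,t\in y}\sigma_{s,t}\ge1$ for every non-empty route $y$ of positive probability.
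\end{assumption}

The upper bounds hold for any $A$. For the lower bounds we take $A\ge10^5$ so that all our examples qualify; this value is not optimized. Throughout, $p$ exceeds an absolute constant and $C$ is a sufficiently large constant. This constant, and those implicit in $\lesssim$, $\gtrsim$ and $\simeq$, may depend only on $A$, $\tau$, $\lambda$ and the range $\rho$ introduced below.

\subsection{Grid Networks}\label{subsec:grid}

The vertex set is $\{0,\dots,p\}^2$, and adjacent vertices are joined by a segment in each direction. The origin and destination of a trip are independent and uniform. A fair coin decides whether the trip moves first horizontally and then vertically, or in the opposite order. This is the case $\alpha=1$ of \citet[Section 3.1]{yan}. We call the two straight parts of a route its \emph{legs}, and the vertex where they meet its \emph{corner}. Either leg, or both, may be empty.

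\begin{theorem}[\textsc{Dependence on the Precision Bound}]\label{thm:kappa}
Consider the grid under Assumption~\ref{as:model}, and let $\kappa\ge1$.
\begin{enumerate}
\item If $\Sigma$ satisfies Assumption~\ref{as:cov}, $\|\Sigma^{-1}\|_\infty\le\kappa$ and $N\ge p$, then every simple segment-based estimator satisfies
\[
\Rseg\lesssim\min\{\sqrt\kappa,p\}\,R^\ast .
\]
\item There is a matrix $\Sigma$ satisfying Assumption~\ref{as:cov} and $\|\Sigma^{-1}\|_\infty\le\kappa$ such that, for all $N\ge Cp^2\log p$, every averaging estimator satisfies
\[
\Ravg\gtrsim\min\{\sqrt\kappa,p\}\,R^\ast .
\]
\end{enumerate}
\end{theorem}

For example, when $N\ge Cp^2\log p$, simple segment-based estimators are within a factor $\mathcal O(\log p)$ of optimal over this whole class if and only if $\kappa=\mathcal O(\log^2p)$.

\begin{remark}
The first part uses only $\|\Sigma\|\le A$, $\|\Sigma^{-1}\|\le\kappa$ and $\sigma_{s,s}\ge1$. The theorem therefore also holds with spectral norms in place of row sums.
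\end{remark}

\begin{remark}
\citet{yan} allow the slower rate $1-\phi_s(k)=\mathcal O(k^{-1/2})$. The first part does not extend to that family. If $1-\phi_s(k)=(k+1)^{-1/2}$, the squared bias alone is at least $\tau^2\sum_sq_s/(Nq_s+1)\gtrsim p^2/N$. For $\kappa\le p$, the matrix in the second part has $R^\ast\lesssim p^2/(\kappa N)$, so this estimator loses a factor of order at least $\kappa$.
\end{remark}

We next ask whether structural conditions can take the place of a precision bound. Let $\dist(s,t)$ be the smallest grid distance between an endpoint of $s$ and an endpoint of $t$. We say that $\Sigma$ has \emph{range} $\rho$ if $\sigma_{s,t}=0$ whenever $\dist(s,t)>\rho$.

\begin{theorem}[\textsc{Efficiency without a Precision Bound}]\label{thm:structure}
Consider the grid under Assumption~\ref{as:model}, and fix an integer $\rho\ge4$. Among the matrices satisfying Assumption~\ref{as:cov}, take one of the following classes with its factor $\Lambda_p$:
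\begin{enumerate}
\item matrices of range $\rho$, with $\Lambda_p=\sqrt p$;
\item matrices with non-negative entries, with $\Lambda_p=p/\log^2p$;
\item matrices of range $\rho$ with non-negative entries, with $\Lambda_p=1$.
\end{enumerate}
For every matrix in the class and all $N\ge p$, every simple segment-based estimator satisfies $\Rseg\lesssim\Lambda_pR^\ast$. For some matrix in the class and all $N\ge Cp^3\log p$, every averaging estimator satisfies $\Ravg\gtrsim\Lambda_pR^\ast$.

In the second class, given any strictly positive function $\chi$ with $\chi(0)\ge2$, the matrix in the lower bound can also be chosen to satisfy $\sigma_{s,t}\le\chi(\dist(s,t))$ for all $s,t$.
\end{theorem}

Thus finite range in the third case cannot be weakened to exponential decay, or to any other prescribed rate. The same analysis shows that non-negative correlations do permit a much larger precision bound.

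\begin{corollary}\label{cor:nonneg}
In the first part of Theorem~\ref{thm:kappa}, if $\Sigma$ has non-negative entries, then $\Rseg\lesssim(1+\kappa/p)R^\ast$. In particular, the loss is bounded when $\kappa=\mathcal O(p)$.
\end{corollary}

\subsection{Extremal Examples}\label{subsec:examples}

A \emph{line} is a row or column together with a direction of travel. On each line we number the vertices $0,\dots,p$ and the segments $1,\dots,p$ in the direction of travel, so segment $s$ ends at vertex $s$. We write $e_{\ell,s}$ for the coordinate vector of segment $s$ of line $\ell$. A segment near the center of a line is traversed with probability of order $1/p$, and the $s$th segment from either end with probability of order $s/p^2$. By \emph{white noise} we mean independent centered Gaussian errors of equal variance on all segments.

\begin{example}[\textsc{A Given Precision Bound}]\label{ex:kappa}
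Let $0<\eta\le1$ and $d=\lfloor p/4\rfloor$, and put
\[
m=\lceil\eta d\rceil\ \text{ if }\eta^2\ge1/p,\qquad m=\min\{\lceil1/\eta\rceil,d\}\ \text{ if }\eta^2<1/p .
\]
Let $\langle s\rangle\in\{1,\dots,d\}$ be the residue of $s$ modulo $d$. Give segment $s$ of line $\ell$ the background error $\xi_{\ell,\langle s\rangle}-\xi_{\ell,\langle s\rangle-1}$, where the $\xi_{\ell,k}$, $0\le k\le d$, are independent standard normals. Let $\Sigma_0$ be the covariance matrix of these errors. They cancel in the contrasts
\[
c_{\ell,k}=e_{\ell,d+k}-e_{\ell,2d+k},\qquad 1\le k\le d .
\]
For $1\le i,j\le d$, let $\ell_j$ be the eastbound line at height $j$, and let $\ell'_i$ be the northbound line at horizontal coordinate $3d+i$. Let $I_j$ be the first $m$ segments of $\ell_j$, and let $\mathcal R_j=\{\langle j+1\rangle,\dots,\langle j+m\rangle\}$. Define
\[
f_j=\frac1{\sqrt m}\Big(e_{I_j}+\frac1{16}\sum_{k=1}^m(-1)^kc_{\ell_j,k}+\frac1{16}\sum_{i\in\mathcal R_j}c_{\ell'_i,j}\Big),\qquad
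\Sigma=\Sigma_0+\sum_{j=1}^df_jf_j^\top+\eta^2I .
\]
\end{example}

The background errors telescope, so they give each route a variance of constant order. The factor with loading $f_j$ is a common delay on the lightly traveled set $I_j$. It can also be read from busy segments of $\ell_j$ and of $m$ crossing lines. Every averaging estimator has risk at least of order $pm/N$. When $\eta^2\ge1/p$, the readings on $\ell_j$ bring the optimal risk down to $\mathcal O((m^2+\eta^2p^2)/N)$, and the ratio of these two bounds peaks at $m\simeq\eta p$. For smaller $\eta$ the crossing lines become useful as well. The precision row sums are $\mathcal O(\eta^{-2})$.

\begin{example}[\textsc{Finite Range}]\label{ex:range}
Partition $\{0,\dots,p\}$ into intervals of two or three integers, and call a product of two such intervals a \emph{cell}. In each cell $\Gamma$, give the vertices $v$ distinct labels $\pi_v\in\{1,\dots,9\}$, and set $U_v=\pi_v\xi_\Gamma$. The $\xi_\Gamma$ are independent standard normals. The segment from $v$ to $v'$ receives the error $U_{v'}-U_v$, as it would if $U_v$ were an error in the timestamp at $v$. In each cell $\Gamma$ contained in $[0,\sqrt p]\times[p/3,2p/3]$, \emph{mark} one eastbound segment $s_\Gamma$ with both endpoints in $\Gamma$, and add $100\xi_\Gamma$ to its error. Finally, add white noise of variance $p^{-4}$.
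\end{example}

Here the delay on a quiet marked segment can be read on the busy street that crosses it. Averaging estimators have risk at least of order $p^{3/2}/N$, while $R^\ast\lesssim p/N$.

\begin{example}[\textsc{Non-Negative Correlations}]\label{ex:nonneg}
Give segment $s$ of line $\ell$ the error $\zeta_{\ell,\lceil s/2\rceil}$, where the $\zeta_{\ell,k}$ are independent standard normals. Call the segments $2k-1,2k$ a \emph{pair}. Let $h$ be the smallest power of two with $h\ge800\log_2p$. A \emph{block} is a set of segments $D=\{a2^t+1,\dots,(a+1)2^t\}$ of a line $\ell$, with integers $a,t$ and $h\le2^t\le p/2$. Put $Z_D=\sum_{s\in D}\zeta_{\ell,\lceil s/2\rceil}$.

Assign to each block $D$ a set of $|D|/h$ pairs, its \emph{relays}, on distinct lines perpendicular to $\ell$. By Lemma~\ref{lm:relay}, we can do so in such a way that no pair is used twice, each relay lies on $Y$ with probability $\gtrsim1/p$, and each relay lies on $Y$ together with its block with probability $\gtrsim p^{-3}$. Add $\delta Z_D$ to the error of the second segment of each relay of $D$. Finally, add white noise of variance $\delta^4$. Here $\delta>0$ is sufficiently small in terms of $p$ and $\chi$.
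\end{example}

This matrix is arbitrarily close to a block diagonal matrix with blocks of size at most two. Yet the difference within a relay reveals the noise on a distant stretch of road. Averaging estimators have risk at least of order $p^2/N$, while $R^\ast\lesssim(p\log^2p)/N$.

\section{Concluding Remarks}\label{sec:dis}

On the grid with uniform endpoints, the precision condition of \citet{yan} cannot simply be dropped, but the worst-case cost of relaxing it grows only as a square root. It can be dropped when correlations are non-negative and of finite range. In the bad cases, an efficient affine estimator must give opposite signs to traversals of the same segment by different trips.

Our examples are worst-case constructions, and their benchmark estimator knows $\Sigma$. They do not show that real traffic data permit gains of this size. The proofs also use the way uniform traffic thins out near the boundary. We have not determined the sharp rates for other endpoint distributions, the sharp rates below the stated sample sizes, or whether Corollary~\ref{cor:nonneg} is tight.

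\newpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Additional Technical Results}

Put $\pp=p+1$. There are $4\pp$ lines. Each non-empty interval of a line is a leg of $Y$ with probability $\pp^{-3}$. The origin, corner and destination are each uniform on the grid, and $\E|Y|\simeq p$. Single segments are routes, so Assumption~\ref{as:cov} gives $\sigma_{s,s}\ge1$.

Let $X=\{s:a<s\le b\}$, where $a,b$ are independent and uniform on $\{0,\dots,p\}$. For each line $\ell$, the set $Y\cap\ell$ has the law of $X$ with probability $1/\pp$, and is empty otherwise. Put $B=\E[e_Xe_X^\top]$ and $b_s=B_{s,s}$. Then
\[
B_{s,t}=\frac{s(\pp-t)}{\pp^2}\quad(s\le t),\qquad q_s=\frac{b_s}{\pp}\simeq\frac{\min\{s,\pp-s\}}{p^2},\qquad B=\frac1{\pp}L_p^{-1},
\]
where $L_k$ is the $k\times k$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it.

Let $M=\E[e_Ye_Y^\top]$. Let $M_0$ be its block diagonal part, which has one block $B/\pp$ for each line. Writing $\Sigma_\ell$ for the covariance matrix of line $\ell$, define
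\[
V=\tr(M_0\Sigma)=\frac1{\pp}\sum_\ell\tr(B\Sigma_\ell).
\]
This is the expected sum of the variances of the two legs of $Y$, so $0<V\le2Ap$. Our upper bounds on the risk ratio come from comparing both risks with $V$.

\begin{proposition}[\textsc{Risk of Simple Segment-Based Estimators}]\label{prop:seg}
On the grid, under Assumptions~\ref{as:model} and~\ref{as:cov},
\[
\Rseg\lesssim\frac{p^{3/2}}N\Big(V+\frac{p^2}N\Big)^{1/2}.
\]
\end{proposition}

\begin{proposition}[\textsc{Lower Bounds on the Optimal Risk}]\label{prop:lb}
On the grid, under Assumptions~\ref{as:model} and~\ref{as:cov}, let $N\ge p$ and $r=NR^\ast/p$.
\begin{enumerate}
\item We always have $r\gtrsim1+p^2/N$.
\item If $\Sigma$ has non-negative entries, then $r\gtrsim\log^2p$ and $V\gtrsim p$.
\item If $\|\Sigma^{-1}\|\le\kappa$ with $\kappa\ge1$, then $r\gtrsim p/\kappa$ and $r\gtrsim V/(1+\kappa/p)$.
\item If $\Sigma$ has range $\rho$, then $r\gtrsim V$.
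\end{enumerate}
\end{proposition}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Condition on the historical routes and on $Y=y$. Extend $a_n=(a_{n,s})_s$ by zero outside $Y_n$. Put $\varphi=\sum_{n=1}^Na_n$, $\Delta=\varphi-e_y$, and $W_k=\sum_n(a_n^\top f_k)^2$. The estimation error is $a_0+\Delta^\top\theta+\sum_na_n^\top\varepsilon_n$. Hence the conditional risk is at least $\tau^2\|\Delta\|^2+\sum_kW_k$.

Let $\mathcal N_k$ be the set of historical trips that meet $I_k$. For $s\in I_k$ we have $\sum_{n\in\mathcal N_k}a_{n,s}=\varphi_s$. For any other $s$, the sign condition gives $|\sum_{n\in\mathcal N_k}a_{n,s}|\le|\varphi_s|$. With $D_k=\sum_s|f_k(s)||\Delta_s|$, it follows that
\[
\sum_{n\in\mathcal N_k}a_n^\top f_k\ge\sum_{s\in I_k}\varphi_sf_k(s)-\sum_{s\notin I_k}|\varphi_s||f_k(s)|
\ge\sum_{s\in y\cap I_k}f_k(s)-\sum_{s\in y\setminus I_k}|f_k(s)|-D_k .
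\]
Two applications of Cauchy--Schwarz give
\[
\gamma_k(y)^2\le\big(\sqrt{|\mathcal N_k|W_k}+D_k\big)^2\le\big(|\mathcal N_k|+\omega^2/\tau^2\big)\big(W_k+\tau^2D_k^2/\omega^2\big).
\]
Since $\sum_kD_k^2\le\omega^2\|\Delta\|^2$, the conditional risk is at least $\sum_k\gamma_k(y)^2/(|\mathcal N_k|+\omega^2/\tau^2)$. Take expectations, using the independence of $Y$ and $\mathcal N_k$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $N_i$ be the number of historical routes that contain $\supp z_i$. If every $N_i$ is positive, estimate each $z_i^\top\theta$ by the mean of $z_i^\top T_n$ over those trips, and add the estimates. Given the routes and $\theta$, this estimator is unbiased, with variance
\[
\sum_n\var\Big(\sum_{i:\,\supp z_i\subset Y_n}\frac{z_i^\top\varepsilon_n}{N_i}\Big)\le\sum_i\frac{w_i}{N_i}\le\sum_i\frac{2w_i}{N_i+1}.
\]
By Lemma~\ref{lm:binom}, $\E[1/(N_i+1)]\le1/(Nq(z_i))$. If some $N_i$ is zero, which has probability at most $Ke^{-Nq_0}$, use $|y|\mu$, whose conditional risk is $|y|\tau^2$. The posterior mean does at least as well as this estimator.
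\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seg}]
Let $a_{n,s}=\1\{s\in Y\cap Y_n\}\phi_s(N_s)/N_s$ and $\bar a_{n,s}=\1\{s\in Y\cap Y_n\}/(Nq_s)$. Given the routes, the risk is
\[
\tau^2\sum_{s\in Y}(1-\phi_s(N_s))^2+\sum_na_n^\top\Sigma a_n
\le\tau^2\sum_{s\in Y}(1-\phi_s(N_s))^2+2A\sum_n\|a_n-\bar a_n\|^2+2\sum_n\bar a_n^\top\Sigma\bar a_n .
\]
We have
\[
\sum_n\|a_n-\bar a_n\|^2=\sum_{s\in Y:\,N_s>0}\frac1{N_s}\Big(\phi_s(N_s)-\frac{N_s}{Nq_s}\Big)^2 .
\]
By Lemma~\ref{lm:binom}, the expectation of the first two terms of the bound is at most a constant times
\[
\sum_{s\in\mathcal S}q_s(Nq_s)^{-3/2}\lesssim N^{-3/2}\,p\sum_{k=1}^p\frac p{\sqrt k}\lesssim\frac{p^{3/2}}N\Big(\frac{p^2}N\Big)^{1/2}.
\]

Each $\bar a_n$ is supported on at most two lines. So $\bar a_n^\top\Sigma\bar a_n$ is at most twice the sum of the quadratic forms of its restrictions to those lines. Let $X'$ be an independent copy of $X$, and put $u=\sum_{s\in X\cap X'}e_s/b_s$. Using $q_s=b_s/\pp$ and then Lemma~\ref{lm:interp}, we obtain for every $\beta>0$
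\[
\E\sum_n\bar a_n^\top\Sigma\bar a_n\le\frac2N\sum_\ell\E[u^\top\Sigma_\ell u]\lesssim\frac1N\Big(\frac{pV}\beta+\beta p^2\Big).
\]
Choose $\beta=\sqrt{V/p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
For $U\subset\mathcal S$, let $\Sigma_U^{-1}$ be the inverse of the principal submatrix on $U$, padded with zeros. Then $v^\top\Sigma_U^{-1}v=\max\{2a^\top v-a^\top\Sigma a:\supp a\subset U\}$. Hence
\begin{equation}\label{eq:mono}
\Sigma_U^{-1}\preceq\Sigma_{U'}^{-1}\qquad\text{whenever }U\subset U'.
\end{equation}
The posterior covariance of $\theta$ is $(\sum_n\Sigma_{Y_n}^{-1}+\tau^{-2}I)^{-1}$. Matrix inversion is convex on positive definite matrices, so
\begin{equation}\label{eq:jensen}
R^\ast\ge\tr(MQ^{-1}),\qquad\text{where } Q=NJ+\tau^{-2}I\text{ and } J=\E[\Sigma_Y^{-1}].
\end{equation}

\emph{Parts 1 and 2.} Let $W$ be block diagonal, with one block $L_p^{-1/2}$ for each line. Then $W^2=\pp^2M_0$. Lemma~\ref{lm:legs} and \eqref{eq:jensen} give $\tr(W^2Q^{-1})\lesssim p^2R^\ast$. Also, $\tr(\Sigma_Y^{-1}\Sigma)=|Y|$, so
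\[
\tr(Q\Sigma^2)\le A\tr(Q\Sigma)=A\big(N\,\E|Y|+\tau^{-2}\tr\Sigma\big)\lesssim Np .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:trace}
(\tr W\Sigma)^2\le\tr(W^2Q^{-1})\tr(Q\Sigma^2)\lesssim p^4r .
\end{equation}
Since $W\succeq I/2$ and $\sigma_{s,s}\ge1$, we have $\tr W\Sigma\gtrsim p^2$. Thus $r\gtrsim1$, which proves part 1 when $N>p^2$.

Suppose that $p\le N\le p^2$. An unobserved $\theta_s$ keeps its prior distribution and is independent of the other coordinates under the posterior. Therefore $R^\ast\ge\tau^2\sum_sq_s(1-q_s)^N$. On the first $k=\lceil p^2/(4N)\rceil$ segments of each line, $q_s\simeq s/p^2$ and $Nq_s\le5/4$. These segments give $R^\ast\gtrsim k^2/p\gtrsim p^3/N^2$, which completes part 1.

For part 2, write $L_p=2(I-E/2)$, where $E$ is the adjacency matrix of a path and $\|E/2\|<1$. The binomial series shows that $L_p^{-1/2}$ has non-negative entries. If $\Sigma$ does too, then
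\[
\tr W\Sigma\ge\tr W=4\pp\sum_{k=1}^p\frac1{2\sin(k\pi/(2\pp))}\gtrsim p^2\log p .
\]
Now \eqref{eq:trace} gives $r\gtrsim\log^2p$. Non-negativity also gives $V\ge\E|Y|\gtrsim p$.

\emph{Part 3.} We have $J\preceq\kappa\diag(q_s)\preceq(\kappa/\pp)I$. As $N\kappa\ge p$, it follows that $\|Q\|\lesssim N\kappa/p$. Since $\tr M=\E|Y|\gtrsim p$, \eqref{eq:jensen} gives $r\gtrsim p/\kappa$.

Next, suppose that $Y$ has non-empty legs on lines $\ell$ and $\ell'$. By \eqref{eq:mono}, $\Sigma_Y^{-1}\preceq\Sigma_{\ell\cup\ell'}^{-1}$. The latter matrix is at most twice its block diagonal part. Let $\Sigma_{\ell\ell'}$ denote the cross-covariance of the two lines. The $\ell$ block of $\Sigma_{\ell\cup\ell'}^{-1}$ equals
\[
\Sigma_\ell^{-1}+\Sigma_\ell^{-1}\Sigma_{\ell\ell'}\,S\,\Sigma_{\ell'\ell}\Sigma_\ell^{-1},
\]
where $S\preceq\kappa I$ is its $\ell'$ block. If $Y$ lies on a single line $\ell$, we simply have $\Sigma_Y^{-1}\preceq\Sigma_\ell^{-1}$.

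The route uses a given line with probability at most $1/\pp$. It uses two given lines with probability at most $1/\pp^2$, because they determine its corner. Moreover, $\sum_{\ell'}\Sigma_{\ell\ell'}\Sigma_{\ell'\ell}$, summed over all lines, is the $\ell$ block of $\Sigma^2$ and so is at most $A\Sigma_\ell$. Therefore
\[
J\preceq\frac2{\pp}\Big(1+\frac{A\kappa}{\pp}\Big)\sum_\ell\Sigma_\ell^{-1}.
\]
Since $I\preceq A\sum_\ell\Sigma_\ell^{-1}$ and $N\ge p$, the matrix $Q$ is at most a constant times $(N/p)(1+\kappa/p)\sum_\ell\Sigma_\ell^{-1}$. Inverting and using \eqref{eq:jensen} gives $r\gtrsim V/(1+\kappa/p)$.

\emph{Part 4.} A \emph{hook} at a vertex $v$ consists of all segments, in either direction, on one horizontal and one vertical ray from $v$. There are four hooks at $v$, and a route with corner $v$ lies in one of them. By \eqref{eq:mono}, $J\preceq\pp^{-2}\sum_H\Sigma_H^{-1}$, where the sum is over all hooks $H$.

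Consider the hooks whose rays point east and north. Those at $v$ and $v+(k,k)$ are at distance at least $k$, so their errors are independent if $k>\rho$. Group these hooks by the diagonal containing $v$ and by the position of $v$ on that diagonal modulo $\rho+1$. There are at most $(2p+1)(\rho+1)$ groups. Within one group, independence and \eqref{eq:mono} give
\[
\sum_H\Sigma_H^{-1}=\Sigma_{\bigcup H}^{-1}\preceq\Sigma^{-1}.
\]
The other three orientations follow by reflection. Hence $J\preceq4(2p+1)(\rho+1)\pp^{-2}\Sigma^{-1}$. Since $I\preceq A\Sigma^{-1}$, the matrix $Q$ is at most a constant times $(N/p)\Sigma^{-1}$. By \eqref{eq:jensen} and Lemma~\ref{lm:legs}, $r\gtrsim\tr(M\Sigma)\gtrsim V$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:kappa} and~\ref{thm:structure}, and of Corollary~\ref{cor:nonneg}]
By Proposition~\ref{prop:seg} and $V+p^2/N\lesssim p$,
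\begin{equation}\label{eq:ratio}
\frac{\Rseg}{R^\ast}\lesssim\frac{\sqrt{p\,(V+p^2/N)}}r\lesssim\frac pr .
\end{equation}
We insert the bounds of Proposition~\ref{prop:lb}. The last expression is always $\mathcal O(p)$. With non-negative entries it is $\mathcal O(p/\log^2p)$. If, in addition, $\Sigma$ has range $\rho$, then $r\gtrsim V\gtrsim p$ and it is $\mathcal O(1)$. With non-negative entries and precision bound $\kappa$, we have $r\gtrsim p/(1+\kappa/p)$, which proves the corollary.

For arbitrary signs and precision bound $\kappa$, we have $V+p^2/N\lesssim(1+\kappa/p)r$ and $r\gtrsim1+p/\kappa$. The middle expression in \eqref{eq:ratio} is then at most a constant times
\[
\sqrt{\frac{p+\kappa}r}\lesssim\sqrt{\frac{p+\kappa}{1+p/\kappa}}=\sqrt\kappa .
\]
Finally, for range $\rho$ we have $V+p^2/N\lesssim r$, so that expression is $\mathcal O(\sqrt{p/r})=\mathcal O(\sqrt p)$.
\end{proof}

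For the remaining proofs we use three rules for admissible weights.
\begin{enumerate}
\item[(a)] The weights $w_i=z_i^\top\Sigma z_i$ are admissible if any two of the vectors either have uncorrelated errors or have supports that lie on no common route.
\item[(b)] The weights $w_i=A\|z_i\|^2$ are admissible if the supports are disjoint.
\item[(c)] For a union of $k$ families, multiplying admissible weights for each family by $k$ gives admissible weights.
\end{enumerate}
The first two are immediate, and the third is Cauchy--Schwarz. Zero vectors are always discarded. We will decompose each leg into $\mathcal O(p)$ vectors with $q(z_i)\gtrsim p^{-\nu}$, where $\nu$ is $2$ or $3$. For $N\ge Cp^\nu\log p$, the exponential term in Proposition~\ref{prop:opt} is then $\mathcal O(1/N)$. Adding the estimates for the two legs gives
\begin{equation}\label{eq:cost}
NR^\ast\lesssim1+\E[\text{total cost of the legs of }Y].
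\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kappa}]
We analyze Example~\ref{ex:kappa}. Let $F$ have columns $f_j$. These have disjoint supports, and
\[
\|f_j\|^2\le2,\qquad\|F\|_\infty\le m^{-1/2},\qquad\|F^\top\|_\infty=\tfrac54\sqrt m .
\]

\emph{Step 1: Assumption~\ref{as:cov}.} Let $P$ be the $p\times d$ matrix with $P_{s,k}=\1\{\langle s\rangle=k\}$. The matrix $G=P^\top P$ is diagonal with entries $4$ or $5$, and each line's block of $\Sigma_0$ is $PL_dP^\top$. Hence $\|\Sigma\|_\infty\le20+\frac54+1$. For a set of segments on one line, let $n_k$ count those with residue $k$, and put $n_0=n_{d+1}=0$. The background errors on this set have total variance
\begin{equation}\label{eq:background}
\sum_{k=0}^d(n_{k+1}-n_k)^2 .
\end{equation}
This is at least $2$ for a non-empty set. Background errors on different lines are independent, so Assumption~\ref{as:cov} holds. For an interval, the sequence $n_1,\dots,n_d$ is bounded by $5$ and has at most two jumps, each of size one. So \eqref{eq:background} is then $\mathcal O(1)$.

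\emph{Step 2: the precision matrix.} Let $\Psi=(\Sigma_0+\eta^2I)^{-1}$. Multiplication verifies that each line's block of $\Psi$ is
\[
\eta^{-2}(I-PG^{-1}P^\top)+PG^{-1}(L_d+\eta^2G^{-1})^{-1}G^{-1}P^\top .
\]
In each row of $L_d+\eta^2G^{-1}$, the diagonal entry exceeds the sum of the other absolute entries by at least $\eta^2/5$. Its inverse therefore has absolute row sums at most $5\eta^{-2}$. Since $\|PG^{-1}\|_\infty\le1/4$ and $\|G^{-1}P^\top\|_\infty=\|P\|_\infty=1$, we get $\|\Psi\|_\infty\le4\eta^{-2}$. Also, $\Psi c_{\ell,k}=\eta^{-2}c_{\ell,k}$, because $P^\top$ annihilates the contrasts.

Two different columns of $F$ can share only lines $\ell'_i$, where they are multiples of orthogonal contrasts. So $F^\top\Psi F$ is diagonal. The lines $\ell'_i$ alone contribute $\eta^{-2}/128$ to each diagonal entry. The Woodbury identity
\[
\Sigma^{-1}=\Psi-\Psi F(I+F^\top\Psi F)^{-1}F^\top\Psi
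\]
now gives $\|\Sigma^{-1}\|_\infty\le4\eta^{-2}+16\eta^{-4}\cdot\frac54\cdot128\eta^2=2564\,\eta^{-2}$.

\emph{Step 3: averaging estimators.} Apply Proposition~\ref{prop:avg} with $F$ and the sets $I_j$. Here $\omega^2\le2$ and $\Prob[Y\cap I_j\ne\emptyset]\le m/\pp^2$. The absolute entries of $f_j$ outside $I_j$ sum to $\sqrt m/4$. Hence $\gamma_j(Y)\ge\sqrt m/4$ whenever $Y$ contains at least half of $I_j$. This happens if a leg on $\ell_j$ starts at a vertex $a\le m/2$ and ends at a vertex $b\ge m$, which has probability $\gtrsim m/p^2$. For $N\ge p^2$ we obtain
\begin{equation}\label{eq:avg1}
\Ravg\gtrsim d\cdot\frac{m\cdot m/p^2}{Nm/p^2+1}\gtrsim\frac{pm}N .
\end{equation}

\emph{Step 4: the optimal estimator.} Fix a leg $y$ on a line $\ell$. Call segments $d+1,\dots,3d$ the \emph{middle} of a line, and let $y^\circ$ be the part of $y$ in the middle. Let $y^\partial=y\cap I_j$ if $\ell=\ell_j$ for some $j$, and $y^\partial=\emptyset$ otherwise. Put $\bar e_k=(e_{\ell,d+k}+e_{\ell,2d+k})/2$. This vector is orthogonal to every column of $F$. Define
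\begin{align*}
z_0&=e_{y^\circ}+\sum_{s\in y\setminus y^\circ}\bar e_{\langle s\rangle},\qquad\qquad x=8\sum_{s\in y^\partial}(-1)^sc_{\ell,s},\\
z_s&=\begin{cases}e_{\ell,s}-\bar e_s-8(-1)^sc_{\ell,s},& s\in y^\partial,\\ e_{\ell,s}-\bar e_{\langle s\rangle},& s\in y\setminus(y^\circ\cup y^\partial).\end{cases}
\end{align*}
Then $e_y=z_0+\sum_{s\in y\setminus y^\circ}z_s+x$. By rule (c), we can bound the costs of these parts separately.

The background error of $z_0$ equals that of $e_y$, so its variance is $\mathcal O(1)$ by Step 1. Also, $z_0^\top f_j=e_{y^\circ}^\top f_j$. If $\ell=\ell_j$, the alternating signs bound this by $1/(8\sqrt m)$ in absolute value. If $\ell=\ell'_i$, it is non-zero for at most $m$ values of $j$, and at most $1/(16\sqrt m)$ in absolute value. In all other cases it is zero. The entries of $z_0$ are bounded, so $z_0^\top\Sigma z_0\lesssim1+\eta^2p$. A route covers the middle of $\ell$ with probability $\gtrsim1/p$. Thus $z_0$ costs $\mathcal O(p+\eta^2p^2)$.

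Each $z_s$ has zero background error and is orthogonal to all columns of $F$. For $s\in y^\partial$, this follows from $c_{\ell_j,s}^\top f_j=(-1)^s/(8\sqrt m)$. Its error is therefore white noise alone, with variance $\mathcal O(\eta^2)$. Each residue occurs at most three times outside the middle, so the $z_s$ split into three families with disjoint supports, to which rule (a) applies. A route covers both $s$ and the middle with probability at least $q_s/4$. The expected cost of these vectors is thus $\lesssim\sum_{s\in\mathcal S}q_s\cdot\eta^2/q_s\lesssim\eta^2p^2$.

It remains to treat $x$, which is non-zero with probability $\mathcal O(m/p)$. In that case $\ell=\ell_j$, and we put $t=|y^\partial|\le m$. The vector $x$ has zero background error and is orthogonal to the columns of $F$ other than $f_j$. Moreover, $x^\top f_j=t/\sqrt m$ and $\|x\|^2=128t$.
\begin{itemize}
\item Suppose that $\eta^2\ge1/p$. Use $x$ as it stands. Its error has variance $\mathcal O(m)$, and $q(x)\gtrsim1/p$. Its expected cost is $\lesssim(m/p)\cdot mp=m^2\lesssim\eta^2p^2$.
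\item Suppose that $\eta^2<1/p$, so that $m\eta\le2$. Put $x_i=(8t/m)c_{\ell'_i,j}$ and write
\[
x=\sum_{i\in\mathcal R_j}(x/m-x_i)+\sum_{i\in\mathcal R_j}x_i .
\]
No route uses two of the lines $\ell'_i$, so rule (a) applies to each sum. We have $x_i^\top f_j=t/m^{3/2}$. Hence the error of $x/m-x_i$ is white noise alone, with variance $\mathcal O(\eta^2)$, and that of $x_i$ has variance $\mathcal O(1/m+\eta^2)$.

Consider routes that start on $\ell_j$ at or before vertex $d$, turn onto $\ell'_i$, and end at or after its vertex $3d$. They cover the middles of both lines, and have total probability $\gtrsim p^{-2}$. Thus $q(x/m-x_i)\gtrsim p^{-2}$, while $q(x_i)\gtrsim1/p$. The expected cost is
\[
\lesssim\frac mp\big(m\eta^2p^2+(1+m\eta^2)p\big)\lesssim p .
\]
\end{itemize}
All vectors used have $q\gtrsim p^{-2}$. By \eqref{eq:cost}, $NR^\ast\lesssim p+\eta^2p^2$ for $N\ge Cp^2\log p$.

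\emph{Step 5: conclusion.} Together with \eqref{eq:avg1}, this gives
\[
\frac{\Ravg}{R^\ast}\gtrsim\frac m{1+\eta^2p}\simeq\min\{1/\eta,p\}
\]
in both cases of the definition of $m$. For $\kappa\ge2564$, take $\eta^2=2564/\kappa$. For smaller $\kappa$, take $\Sigma=I$; the claim then holds because the ratio is at least one.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:structure}]
For the third class, take $\Sigma=I$.

\emph{The first class.} We analyze Example~\ref{ex:range}. Let $f_\Gamma$ be the vector of coefficients of $\xi_\Gamma$, and let $F$ have these columns. Then $\Sigma=FF^\top+p^{-4}I$. Correlated segments touch a common cell, so $\Sigma$ has range $4$. We have $\|F\|_\infty\le108$ and $\|F^\top\|_\infty\le100+72\cdot9$. Hence $\|\Sigma\|_\infty\le10^5$ and $\omega=\mathcal O(1)$.

If a route contains $s_\Gamma$, the coefficient of $\xi_\Gamma$ in its total error is at least $91$. If a non-empty route contains no marked segment, its total error apart from white noise is $U_{v'}-U_v$, where $v\ne v'$ are its endpoints. This has variance at least one. So Assumption~\ref{as:cov} holds.

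There are $\simeq p^{3/2}$ marked segments, each with $p^{-2}\lesssim q_{s_\Gamma}\lesssim p^{-3/2}$. At most six segments of a route touch a given cell. With $I_\Gamma=\{s_\Gamma\}$, we therefore have $\gamma_\Gamma(y)\ge92-5\cdot9>1$ whenever $s_\Gamma\in y$. Take $I_\Gamma=\emptyset$ for the other cells. Proposition~\ref{prop:avg} gives $\Ravg\gtrsim p^{3/2}/N$ for $N\ge p^2$.

Now fix a leg $y$ on a line $\ell$, and put $\alpha_\Gamma=e_y^\top f_\Gamma$. These numbers are bounded, and vanish unless $\Gamma$ contains an endpoint or a marked segment of $y$. For each cell with $\alpha_\Gamma\ne0$, choose a segment $s$ of $\ell$ with both endpoints in $\Gamma$. Choose also a perpendicular segment $s'$ inside $\Gamma$, which directly follows $s$ if $s>p/2$ and directly precedes it otherwise. There are at least $p/2$ possible legs on $\ell$ for a route making this turn, so $\Prob[s,s'\in Y]\gtrsim p^{-3}$.

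Let $s''$ be whichever of $s,s'$ has the larger traversal probability. One of the two is horizontal and the other vertical. Hence, for every vertex $(i,j)\in\Gamma$,
\begin{equation}\label{eq:busy}
q_{s''}\gtrsim\frac{1+\min\{i,p-i\}+\min\{j,p-j\}}{p^2}.
\end{equation}
A segment inside $\Gamma$ has a non-zero integer coefficient on $\xi_\Gamma$, and none on any other cell. Put $x_\Gamma=\alpha_\Gamma e_s/f_\Gamma(s)$ and $x'_\Gamma=\alpha_\Gamma e_{s''}/f_\Gamma(s'')$. Both have error $\alpha_\Gamma\xi_\Gamma$ plus white noise. Write
\[
e_y=\Big(e_y-\sum_\Gamma x_\Gamma\Big)+\sum_\Gamma(x_\Gamma-x'_\Gamma)+\sum_\Gamma x'_\Gamma .
\]
Rule (a) applies to each of the three parts. The first vector is supported on $\ell$, so it has $q\ge\pp^{-3}$. Its error is white noise of variance $\mathcal O(p\cdot p^{-4})$. The second part has $\mathcal O(p)$ vectors, each with $q\gtrsim p^{-3}$ and error variance $\mathcal O(p^{-4})$. These two parts cost $\mathcal O(1)$.

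Each $x'_\Gamma$ costs $\mathcal O(1/q_{s''})$. The origin, corner and destination are uniform, so by \eqref{eq:busy} the cells containing them have expected cost $\lesssim\sum_{i,j=0}^p(1+i+j)^{-1}\lesssim p$. A cell with a marked segment has $p/3\le j\le2p/3$, so it costs $\mathcal O(p)$. The expected number of marked segments on $Y$ is $\mathcal O(1)$. By \eqref{eq:cost}, $R^\ast\lesssim p/N$ for $N\ge Cp^3\log p$. The ratio is thus $\gtrsim\sqrt p$.

\emph{The second class.} We analyze Example~\ref{ex:nonneg}. Let $F$ be the matrix of coefficients of the variables $\zeta_{\ell,k}$, so that $\Sigma=FF^\top+\delta^4I$. Its entries are non-negative and $\sigma_{s,s}\ge1$. As $\delta\to0$, the matrix $\Sigma$ tends to a block diagonal matrix of all-ones blocks of size at most two. For small $\delta$, Assumption~\ref{as:cov} therefore holds, and $\sigma_{s,t}\le\chi(\dist(s,t))$ for all $s,t$.

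Apply Proposition~\ref{prop:avg}, taking for $\zeta_{\ell,k}$ the set of segments $s$ of $\ell$ with $\lceil s/2\rceil=k$. Since $F$ is non-negative, $\omega^2\le A$. For small $\delta$, the corresponding $\gamma(Y)$ is at least $1/2$ whenever $Y$ meets this set. There are $\simeq p^2$ such sets, each met with probability $\gtrsim p^{-2}$. Hence $\Ravg\gtrsim p^2/N$ for $N\ge p^2$.

The maximal blocks contained in a leg $y$ are disjoint, and there are at most four of each size. The set $y'$ of remaining segments lies within distance $h$ of the endpoints of $y$. Put $k_D=|D|/h$. Let $c_{D,i}$ be the coordinate vector of the second segment of the $i$th relay of $D$ minus that of the first. Summing over the maximal blocks, write
\[
e_y=\sum_{s\in y'}e_s+\sum_D\sum_{i=1}^{k_D}\frac{e_D-c_{D,i}/\delta}{k_D}+\sum_D\sum_{i=1}^{k_D}\frac{c_{D,i}}{\delta k_D}.
\]
A given segment appears in the first sum with probability $\mathcal O(h/p^2)$. By rule (b), this sum has expected cost $\lesssim(h/p^2)\sum_s1/q_s\lesssim hp\log p$.

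As $\delta\to0$, the errors of both $e_D$ and $c_{D,i}/\delta$ tend to $Z_D$ in mean square. The vectors in the second sum have $q\gtrsim p^{-3}$. Treating each as its own family in rule (c), their total cost is at most one for small $\delta$.

The error of $c_{D,i}/\delta$ is $Z_D$ plus white noise of variance $2\delta^2$, and $\var Z_D=2|D|$. Errors belonging to different maximal blocks are independent. Two relays of the same block lie on no common route. So rule (a) applies to the third sum, and each block costs $\lesssim k_D\cdot(|D|/k_D^2)\cdot p=hp$. There are $\mathcal O(\log p)$ maximal blocks.

Since $h\simeq\log p$, \eqref{eq:cost} gives $R^\ast\lesssim(p\log^2p)/N$ for $N\ge Cp^3\log p$. The choice of $\delta$ does not depend on $N$, and the ratio is $\gtrsim p/\log^2p$.
\end{proof}

\section{Lemmas}

\begin{lemma}\label{lm:binom}
Let $Z\sim\mathrm{Binomial}(N,q)$ and $x=Nq>0$, and let $\phi$ be as in Definition~\ref{def:seg}. Then $\E[1/(Z+1)]\le1/x$, and
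\[
\E[(1-\phi(Z))^2]+\E\Big[\frac{\1\{Z>0\}}Z\Big(\phi(Z)-\frac Zx\Big)^2\Big]\lesssim x^{-3/2}.
\]
\end{lemma}

\begin{proof}
Applying the identity $\binom Nk/(k+1)=\binom{N+1}{k+1}/(N+1)$ once and twice gives the standard bounds $\E[1/(Z+1)]\le1/x$ and $\E[1/((Z+1)(Z+2))]\le1/x^2$. Hence $\E[(1-\phi(Z))^2]\lesssim\min\{1,x^{-2}\}\le x^{-3/2}$.

The second expectation is at most $2\E[(1-\phi(Z))^2]+4x^{-2}S$, where $S=\E[(Z-x)^2/(Z+1)]$. We have $S\le\var Z\le x$, and also
\[
S=(x+1)^2\,\E\Big[\frac1{Z+1}\Big]-(x+1)\le\frac{x+1}x .
\]
Using the first bound for $x\le1$ and the second for $x>1$ gives $S\le2\sqrt x$.
\end{proof}

\begin{lemma}\label{lm:interp}
Let $X'$ be an independent copy of $X$, and let $u=\sum_{s\in X\cap X'}e_s/b_s$. If $0\preceq\Sigma_\ell\preceq AI$, then for every $\beta>0$,
\[
\E[u^\top\Sigma_\ell u]\lesssim\beta^{-1}\tr(B\Sigma_\ell)+\beta p .
\]
\end{lemma}

\begin{proof}
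Put $g_s=1/\max\{b_s,\beta\}$ and $u'=\sum_{s\in X\cap X'}g_se_s$. We have $\Prob[s\in X\cap X']=b_s^2$ and $b_s\ge\min\{s,\pp-s\}/(2\pp)$. Therefore
\[
\E\|u-u'\|^2\le|\{s:b_s<\beta\}|\le4\beta\pp,\qquad
\frac1{\pp}\sum_sg_s^2\le2\int_0^\infty\min\{4x^{-2},\beta^{-2}\}\,dx=\frac8\beta .
\]
By the first bound and the spectral decomposition of $\Sigma_\ell$, it suffices to prove that $\E[(v^\top u')^2]\lesssim\beta^{-1}v^\top Bv$ for every $v\in\mathbb R^p$.

Write $v_s=H_s-H_{s-1}$ with $\sum_{s=0}^pH_s=0$. Then
\[
v^\top Bv=\frac1{\pp^2}\sum_{a<b}(H_b-H_a)^2=\frac1{\pp}\sum_{s=0}^pH_s^2 .
\]
If $X\cap X'=\{i,\dots,j\}$ is non-empty, summation by parts gives
\[
v^\top u'=g_jH_j-g_iH_{i-1}+\sum_{s=i}^{j-1}(g_s-g_{s+1})H_s .
\]
For $i$ to equal $s$, one of the intervals must start at $s$ and the other must contain $s$. This has probability at most $2b_s/\pp$, and the same bound holds for $j$. Since $b_sg_s^2\le1/\beta$, each of the first two terms has second moment at most $2\beta^{-1}v^\top Bv$.

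Finally, $|b_s-b_{s+1}|\le1/\pp$ implies $|g_s-g_{s+1}|\le g_sg_{s+1}/\pp$. By Minkowski's inequality, the $L^2$ norm of the last term is at most
\[
\sum_{s=1}^{p-1}b_s|g_s-g_{s+1}||H_s|\le\frac1{\pp}\sum_{s=1}^{p-1}g_{s+1}|H_s|\le\Big(\frac8\beta\,v^\top Bv\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:legs}
There is an absolute constant $c>0$ such that $M\succeq cM_0$.
\end{lemma}

\begin{proof}
Fix $v\in\mathbb R^{\mathcal S}$, and let $H^\ell_a$ be the sum of $v$ over the first $a$ segments of $\ell$. Then $v^\top Mv=\E[(v^\top e_Y)^2]$ and
\[
v^\top M_0v=\pp^{-3}\sum_\ell\sum_{a<b}(H^\ell_b-H^\ell_a)^2 .
\]
By symmetry, it suffices to bound the contribution of the eastbound lines.

Condition on the trip moving horizontally first, on the row of its origin, and on its destination. Let $\ell$ be the eastbound line of that row and $k$ the position of the corner on it. The position of the origin is still uniform. Two positions $a<b\le k$ give values of $v^\top e_Y$ that differ by $H^\ell_b-H^\ell_a$. So the conditional variance of $v^\top e_Y$ is at least $\pp^{-2}\sum_{a<b\le k}(H^\ell_b-H^\ell_a)^2$. Averaging gives
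\[
v^\top Mv\ge\frac1{2\pp^4}\sum_{\ell\text{ eastbound}}\ \sum_{a<b}(\pp-b)(H^\ell_b-H^\ell_a)^2 .
\]
Conditioning instead on moving vertically first, and varying the destination, gives the same inequality with weight $a+1$ in place of $\pp-b$. If $b-a\le2p/3$, the two weights sum to at least $\pp/3$.

It remains to control the longer intervals. There are at least $p/4$ integers $k\in[p/3,2p/3]$, and each is within $2p/3$ of every vertex of the line. Average the inequality $(H^\ell_b-H^\ell_a)^2\le2(H^\ell_b-H^\ell_k)^2+2(H^\ell_k-H^\ell_a)^2$ over these $k$, and sum over $a<b$. This yields
\[
\sum_{a<b}(H^\ell_b-H^\ell_a)^2\le16\sum_{0<b-a\le2p/3}(H^\ell_b-H^\ell_a)^2 ,
\]
which completes the proof.
\end{proof}

\begin{lemma}\label{lm:relay}
The relays in Example~\ref{ex:nonneg} can be assigned with the stated properties.
\end{lemma}

\begin{proof}
On each line, call the pairs lying in $[p/8,3p/8]$ its \emph{early window}, and those lying in $[5p/8,7p/8]$ its \emph{late window}. Each window has at least $p/10$ pairs, and each of these lies on $Y$ with probability $\gtrsim1/p$.

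Let $D$ be a block on $\ell$. Since $|D|\le p/2$, at least $p/4$ vertices of $\ell$ lie after $D$, or at least $p/4$ lie before it. In the first case, choose at each such vertex a perpendicular line on which that vertex has position at most $p/2$, and declare its late window \emph{eligible}. In the second case, choose a perpendicular line on which the vertex has position at least $p/2$, and declare its early window eligible. There are $\gtrsim p$ routes that cover $D$ and a given eligible window, one for each endpoint on the far side of the window. Their total probability is $\gtrsim p^{-3}$.

Process the blocks in any order, giving each block one unused pair from each of $|D|/h$ distinct eligible windows. On one line, the blocks of one size need at most $p/h$ relays. The total demand is therefore at most $4\pp\,(p/h)\log_2p\le p^2/100$, so at most $p/10$ windows are ever exhausted. Every block thus has at least $p/4-p/10\ge|D|/h$ eligible windows available.
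\end{proof}

\end{document}
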